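\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{Semi-invariants of quadratic degree for completely reducible loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A semi-invariant of an affine loop is a nonconstant polynomial that each branch
multiplies by a scalar. Those of a given degree are found by computing
eigenvectors, and we ask how large this degree has to be. For loops on $n$
variables with invertible branches and completely reducible linear parts, we
prove that if there is any semi-invariant, then there is one of degree at most
$4n^2$ with coefficients in the field of the loop. This extends to all complex
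reductive groups a theorem that Thompson proved for finite groups. In
particular, an $n$-dimensional representation of a connected complex semisimple
group that has a nonconstant invariant has one of degree less than $2n^2$.
For other invertible loops we obtain, over $\C$, a bound linear in $n$ when the
diagonal blocks have bounded size, and the bound $n^{O(n)}$ in general.
\end{abstract}

\section{Introduction}

To verify a loop independently of its context, one needs relations that are
preserved whatever the initial state. De Oliveira, Bensalem and
Prevosto~\cite{pilat} obtain such relations by linear algebra. They elevate each
body of an affine loop to a matrix acting on the monomials of degree at most
$d$, and compute the common eigenvectors of the duals. These are the polynomials
$P$ with $P\circ f=\lambda_fP$ for each body $f$, called semi-invariants. When
all the $\lambda_f$ equal $1$, the result is a parametrized invariant $P(X)=k$.

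The degree $d$ is an input of their method, so an empty answer leaves open
whether a larger degree would succeed. For a single linear body on $n$
variables, they note that the determinant is a rational eigenvalue of the
elevated matrix. Degree $n$ then always gives a rational semi-invariant. With
several bodies this argument is lost. The question becomes one of invariant
theory: in which degree does a group of $n\times n$ matrices acquire its first
semi-invariant? For finite groups, Thompson proved that $4n^2$
suffices~\cite{thompson}. For semisimple groups, the general bounds known to us
are exponential in the dimension of the group.

We prove that Thompson's bound holds for every complex reductive group,
connected or not (Theorem~\ref{thm:group}). Thus, \emph{if a loop with
invertible bodies and completely reducible linear parts has a semi-invariant, it
has one of degree at most $4n^2$ defined over the field of its coefficients}
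(Theorem~\ref{thm:loop}). The bound depends neither on the coefficients nor on
the number of bodies. When the linear parts lie in $\GL_n(\Z)$, the
semi-invariant can be taken to be a conserved quantity.

We also treat invertible loops that are not completely reducible. The bound is
cubic if each irreducible diagonal block has a semi-invariant of its own. With
complex coefficients, it is linear if the blocks have bounded size, and it is
$n^{O(n)}$ in all cases. We do not obtain a polynomial bound for all invertible
loops. All our bounds concern the first semi-invariant, and not a generating set.

\paragraph{Outline.}
Section~\ref{sec:prel} states the results we rely on and describes the loops.
Section~\ref{sec:over} explains the argument on examples.
Section~\ref{sec:main} contains the theorems. Section~\ref{sec:alg} derives an
algorithm and gives lower bounds. The proofs of the theorems are in the appendix.

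\paragraph{State of the art.}
The polynomial relations of given degree of an affine program are computable by
linear algebra~\cite{mos}. Hrushovski, Ouaknine, Pouly and Worrell~\cite{hopw}
compute those of all degrees through the Zariski closure of a matrix semigroup.
Their degrees cannot be bounded in terms of $n$ alone.

Derksen's bound on the generators of an invariant ring~\cite{derksen} is
polynomial for a fixed reductive group, but exponential in the dimension of the
group. Derksen and Makam showed that generators do need exponential degree for
some semisimple groups~\cite{dmexp}. A polynomial bound for the first invariant
therefore cannot come from a bound on generators. B\"urgisser and
Ikenmeyer~\cite{bi} study the least degree for forms and for cubic tensors.

The closest result is Thompson's~\cite{thompson}, which Tiep improved to a linear
bound for finite groups~\cite{tiep}. We take from Thompson the idea of reducing
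modulo a prime $p$ of size $O(n)$ to reach a degree at most $(p-1)n$, and the use
of a theorem of Feit and Thompson. His argument needs representations to remain
semisimple modulo $p$, which fails for symmetric powers once the group contains
$\SL_2$. Our substitute is a theorem of Hashimoto~\cite{hashimoto} on good
filtrations. Derksen and Makam~\cite{dmweyl} used good filtrations to carry
degree bounds from characteristic $0$ to characteristic $p$, and we use them in
the other direction. The link between Frobenius splittings and the $(1-p)$-th
power of the canonical bundle is due to Mehta and Ramanathan~\cite{mr}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Mathematical background.}
Let $X=(x_1,\dots,x_n)$, and let $G$ be a Zariski closed group of affine
transformations of $\C^n$. A \emph{semi-invariant} of $G$ is a nonconstant
$P\in\C[X]$ with $P\circ g\in\C P$ for all $g\in G$. We write $G^0$ for the
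identity component, $N$ for the subgroup generated by the unipotent elements, and
\[
R=\C[X]^N .
\]
The group $N$ is closed, connected and normal, and has no nontrivial character.
Hence every semi-invariant of $G$ lies in $R$.

Reductive groups need not be connected. If $G$ is reductive, then
$N=[G^0,G^0]$ is semisimple (possibly trivial), and $G$ fixes a point of $\C^n$.
We then fix a \emph{pinning} of $N$, that is, a maximal torus, a Borel subgroup
containing it and a root vector for each simple root. Every automorphism of $N$
is the product of an inner one and of one that preserves the pinning. The latter
is determined by a permutation of the simple roots. For a torus $T$, we write
$T[j]$ for its $j$-torsion subgroup.

We use the following published results.
\begin{description}
\item[(F1)] Let $N\subset\GL_n(\C)$ be connected semisimple, with $R\ne\C$. Then
$R$ is Gorenstein~\cite{hr}, and its Hilbert series is a rational function of
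degree $-q$, where $1\le q\le n$~\cite{knop86,knop89}.

\item[(F2)] In this situation let $c=\dim R$, and let $H=H^c_{R_+}(R)$ be the top
local cohomology module. Then $H_{-q}$ is a line, and the multiplication
$R_d\times H_{-q-d}\to H_{-q}$ is a perfect pairing. If
$\theta_1,\dots,\theta_c$ is a homogeneous system of parameters with product
$\Theta$, then $H$ consists of classes $[u/\Theta^t]$ with $u\in R$. Such a class
is zero if and only if $u\in(\theta_1^t,\dots,\theta_c^t)$
\cite[\S3.5--3.6]{bh}.

\item[(F3)] Let $N_k$ be a connected reductive group over an algebraically closed
field $k$ of characteristic $p$. Every $N_k$-module of dimension less than $p$
is semisimple~\cite{jlow}.

\item[(F4)] For a dominant weight $\lamb da$, the induced module
$\nabla(\lambda)$ has a simple socle, and its character is given by Weyl's
formula. An $N_k$-module is \emph{good} if it has a filtration with quotients of
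this form. Tensor products of good modules are good~\cite{mathieu}. So are their
direct summands, and their quotients by good submodules. The invariants of a good
module have dimension equal to the coefficient of the trivial character when its
character is expanded in Weyl characters~\cite[II.4]{jbook}.

\item[(F5)] If $M$ is a finite-dimensional $N_k$-module and $\Sym\,M$ is good,
then $(\Sym\,M)^{N_k}$ is strongly $F$-regular~\cite{hashimoto}. In particular it
is Cohen--Macaulay and \emph{Frobenius split}: it has an additive self-map
$\varphi$ with $\varphi(1)=1$ and $\varphi(u^pv)=u\varphi(v)$.

\item[(F6)] A complex linear algebraic group has a finite subgroup that meets all
its components~\cite[Lemme 5.11]{bs}. If $p>2n+1$, a finite subgroup of
$\GL_n(\C)$ has a normal abelian Sylow $p$-subgroup~\cite{ft}. It also has an
abelian subgroup of index at most the Jordan constant $J(n)$, and $J(n)=(n+1)!$
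for $n\ge71$~\cite{collins}.
\end{description}

\paragraph{Programming model.}
Let $\K$ be a subfield of $\C$. We consider the affine loops of~\cite{pilat},
\[
\textbf{while }(*)\textbf{ do }\ X:=f_1(X)\ \textbf{ OR }\cdots\textbf{ OR }\
X:=f_\ell(X)\ \textbf{ done},
\]
with bodies $f_i(X)=A_iX+b_i$ defined over $\K$. The loop is \emph{invertible} if
all the $A_i$ are. Its \emph{group} $G$ is then the Zariski closure of the group
generated by the bodies. The stabilizer of a line of polynomials is closed, so
the semi-invariants of $G$ are the nonconstant $P$ with $P\circ f_i=\lambda_iP$
for all $i$. We call the $\lambda_i$ the \emph{eigenvalues} of $P$. The constant
variable of~\cite{pilat} is not counted as a semi-invariant.

\begin{definition}
An invertible loop is \emph{completely reducible} if every subspace of $\K^n$
stable under all the $A_i$ has a stable complement. Equivalently, the Zariski
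closure of the group generated by the $A_i$ is reductive.
\end{definition}

This is the case if the $A_i$ have no common stable subspace other than $0$ and
$\K^n$. It is also the case if they generate a finite group, or a real group
closed under transposition. In general the $A_i$ can be put simultaneously in
block triangular form, so that each group of variables is updated from itself and
the preceding groups. Each \emph{diagonal block} then defines a linear loop.

\section{Overview of the approach}\label{sec:over}

\paragraph{Steps of the proof.}
The following loop shifts or reverses the cubic $at^3+bt^2+ct+d$:
\begin{verbatim}
  while (*) do
     (a,b,c,d) := (a, b+3*a, c+2*b+3*a, d+c+b+a)
     OR
     (a,b,c,d) := (d, c, b, a)
  done
\end{verbatim}
Here $N=\SL_2$ and $R=\C[\Delta]$, where $\Delta$ is the discriminant. Nothing is
found below degree $4$, which is also the number $q$ of (F1).

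A small $q$ does not by itself give an element of degree $q$. In the Gorenstein
ring $\C[x,y,z]/(x^2+y^3+z^5)$, with generators of degrees $15$, $10$ and $6$, we
have $q=1$, but no nonconstant element has degree below $6$. What matters is that
this ring becomes Frobenius split modulo $7$, and that $6=(7-1)q$. Our proof has
three steps.
\begin{enumerate}
\item We show that $R$ has a Frobenius split reduction modulo every prime $p>n$,
however complicated $R$ is.
\item The $p$-th power of a generator of $H_{-q}$ then gives a nonzero element of
$H_{-pq}$. By duality, $R_{(p-1)q}\neq0$.
\item We make the construction equivariant under the rest of $G$, which we
approximate by finite groups of order prime to $p$.
\end{enumerate}

\paragraph{Extension of the argument.}
The eigenvalues obtained come from the action on the line $H_{-q}$. This line is
canonical, so they lie in $\K$. For loops that are not completely reducible, we
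isolate a single diagonal block and control the dependence on the earlier
variables by differential equations.

\section{Degree of the first semi-invariant}\label{sec:main}

\subsection{Reduction modulo a small prime}\label{sec:red}

Here and in Section~\ref{sec:gen}, $G\subset\GL_n(\C)$ is reductive and $R\ne\C$.
A subgroup of $\GL_n(\C)$ is \emph{pinned} if it normalizes $N$ and preserves the
pinning.

\begin{property}\label{prop:dec}
Let $p$ be a prime, and assume that $p>2n+1$ or that $G$ is connected. There are
a torus $T\subset\GL_n(\C)$ centralizing $N$, and a finite pinned group $Q$ of
order prime to $p$ normalizing $T$, such that $G\subset NTQ$.
\end{property}

\begin{property}\label{prop:model}
Let $p>n$ be a prime and $\Gamma$ a finite pinned group. There are a discrete
valuation ring $O\subset\C$ with residue field $k=\overline{\mathbb F}_p$, and a
$\Gamma$-stable graded $O$-subalgebra $R_O\subset R$, such that:
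\begin{enumerate}
\item each graded piece of $R_O$ is free of finite rank, and $R_O\otimes_O\C=R$;
\item $R_k=R_O\otimes_Ok$ is finitely generated, Cohen--Macaulay and Frobenius
split.
\end{enumerate}
\end{property}

\subsection{Semi-invariant generation}\label{sec:gen}

A matrix $g$ that normalizes $N$ acts on $R$ by $P\mapsto P\circ g$, and hence on
$H$.

\begin{definition}
The \emph{canonical character} $\chi(g)$ is the scalar by which $g$ acts on the
line $H_{-q}$.
\end{definition}

\begin{theorem}\label{thm:group}
Let $G\subset\GL_n(\C)$ be reductive with $R\ne\C$, as is the case whenever $G$
has a semi-invariant. For every prime $p>2n+1$ there is a nonzero homogeneous
polynomial $P$ of degree $(p-1)q$ such that
\[
P\circ g=\chi(g)^{1-p}P\qquad\text{for all }g\in G .
\]
If $G$ is connected, this holds for every prime $p>n$. In particular, $G$ has a
semi-invariant of degree at most $4n^2$, and of degree less than $2n^2$ if it is
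connected.
\end{theorem}

A connected semisimple group has no nontrivial character, which gives the
following special case.

\begin{corollary}\label{cor:ss}
If an $n$-dimensional representation of a connected complex semisimple group has
a nonconstant invariant, it has one of degree less than $2n^2$.
\end{corollary}

\subsection{Rational semi-invariants}\label{sec:rat}

\begin{theorem}\label{thm:loop}
If an invertible, completely reducible loop over $\K$ on $n$ variables has a
semi-invariant in $\C[X]$, then it has one in $\K[X]$ of degree at most $4n^2$,
whose eigenvalues are squares in $\K$.
\end{theorem}

\begin{corollary}\label{cor:int}
If moreover $\K=\Q$ and all the $A_i$ lie in $\GL_n(\Z)$, there is a nonconstant
$P\in\Z[X]$ of degree at most $4n^2$ with $P\circ f_i=P$ for all $i$.
\end{corollary}

\subsection{Reducible loops}\label{sec:nonred}

We now drop complete reducibility.

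\begin{theorem}\label{thm:cubic}
Put an invertible loop over $\K$ on $n$ variables in block triangular form, with
diagonal blocks irreducible over $\K$. Assume that each diagonal block has a
semi-invariant. If the loop has a semi-invariant, it has one in $\K[X]$ of degree
less than $(n+1)^3$.
\end{theorem}

The assumption on the blocks holds when the bodies commute, or more generally
generate a virtually solvable group. Indeed, each block then has a reductive group
with trivial $N$, and Theorem~\ref{thm:group} applies to it.

\begin{theorem}\label{thm:all}
A closed group $G$ of affine transformations of $\C^n$ has a semi-invariant if
and only if $N$ has no dense orbit. It then has one in $\C[X]$ of degree at most
$e(n)=J(n)\,n^{2n-2}=n^{O(n)}$.
\end{theorem}

\begin{theorem}\label{thm:blocks}
Consider an invertible loop on $n$ variables that has, over $\C$, a block
triangular form with blocks of size at most $m$. If it has a semi-invariant, it
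has one in $\C[X]$ of degree at most $2\mu^2n$, where $\mu=\binom{e(m)+m}{m}$.
\end{theorem}

\section{Algorithm and examples}\label{sec:alg}

\paragraph{Algorithm.}
Given an invertible, completely reducible loop over $\Q$, elevate its bodies to
degree $4n^2$. The resulting matrices have size at most $D=(4n^2+1)^n$. Intersect
the rational eigenspaces of their duals one body at a time, discarding zero
intersections. The spaces kept are linearly independent, so there are at most $D$
of them, and each is the kernel of a stack of matrices $B_i-\lambda_iI$. By
Theorem~\ref{thm:loop}, the loop has a semi-invariant over $\C$, of any degree, if
and only if one of the final spaces contains a nonconstant polynomial. The running
time is $2^{O(n\log n)}$ times a polynomial in the input size. No Zariski closure
or algebraic number is computed. We have not implemented this procedure.

\paragraph{Tensors.}
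The invariants of degree $d$ of $\SL_a\times\SL_b\times\SL_c$ on
$\C^a\otimes\C^b\otimes\C^c$ are counted by the Kronecker coefficient of the
rectangular partitions of $d$ with $a$, $b$ and $c$ rows. By
Corollary~\ref{cor:ss}, if this coefficient is positive for some $d>0$, it is
positive for some $d$ with $0<d<2(abc)^2$.

\paragraph{Lower bounds.}
Take as bodies the cyclic shift of the variables and $x_1:=2x_1$. This loop is
irreducible, and its semi-invariants are the powers of $x_1\cdots x_n$ up to
scalars. So the bound of Theorem~\ref{thm:loop} cannot be lowered below $n$.

Next, view the state as the series $1+x_1t+\dots+x_nt^n$ modulo $t^{n+1}$, and
let the bodies multiply it by $\exp(t^j)$ for $1\le j<n$. They are affine and
triangular, and they translate the first $n-1$ coefficients of the logarithm. The
semi-invariants are the nonconstant polynomials in the last coefficient, which has
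degree $n$. So the dependence on $n$ in Theorem~\ref{thm:blocks} is optimal.

\paragraph{Role of the hypotheses.}
Invertibility is needed. Take $n=2$ and $\ell$ nonzero nilpotent matrices with
distinct images. A semi-invariant has all its eigenvalues equal to $0$, so it
vanishes on $\ell$ lines, and its least degree is $\ell$. Unimodularity is needed
in Corollary~\ref{cor:int}: the first conserved polynomial of
$(x,y):=(2x,2^{-j}y)$ is $x^jy$.

\section{Conclusion and future work}

For invertible, completely reducible loops, the eigenvector method either finds a
semi-invariant by degree $4n^2$ or never finds one. Two questions remain. The first
is whether a linear bound holds for reductive groups, as it does for finite ones.
The second is whether a polynomial bound holds for all invertible loops. By
Theorems~\ref{thm:cubic} and~\ref{thm:blocks}, a family of counterexamples would
need blocks of unbounded size, as well as blocks on which $N$ has a dense orbit.

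\begin{thebibliography}{99}
\bibitem{aj} H.~H. Andersen and J.~C. Jantzen. Cohomology of induced
representations for algebraic groups. \emph{Math. Ann.}, 269:487--525, 1984.
\bibitem{bs} A.~Borel and J.-P. Serre. Th\'eor\`emes de finitude en cohomologie
galoisienne. \emph{Comment. Math. Helv.}, 39:111--164, 1964.
\bibitem{bh} W.~Bruns and J.~Herzog. \emph{Cohen--Macaulay Rings}. Cambridge
University Press, revised edition, 1998.
\bibitem{bi} P.~B\"urgisser and C.~Ikenmeyer. Fundamental invariants of orbit
closures. \emph{J. Algebra}, 477:390--434, 2017.
\bibitem{collins} M.~J. Collins. On Jordan's theorem for complex linear groups.
\emph{J. Group Theory}, 10:411--423, 2007.
\bibitem{pilat} S.~de~Oliveira, S.~Bensalem, and V.~Prevosto. Polynomial
invariants by linear algebra. In \emph{ATVA 2016}.
\bibitem{derksen} H.~Derksen. Polynomial bounds for rings of invariants.
\emph{Proc. Amer. Math. Soc.}, 129:955--963, 2001.
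\bibitem{dmexp} H.~Derksen and V.~Makam. An exponential lower bound for the
degrees of invariants of cubic forms and tensor actions. \emph{Adv. Math.}, 368,
2020.
\bibitem{dmweyl} H.~Derksen and V.~Makam. Weyl's polarization theorem in positive
characteristic. arXiv:1803.03602, 2018.
\bibitem{ft} W.~Feit and J.~G. Thompson. Groups which have a faithful
representation of degree less than $(p-1)/2$. \emph{Pacific J. Math.},
11:1257--1262, 1961.
\bibitem{hashimoto} M.~Hashimoto. Good filtrations of symmetric algebras and
strong $F$-regularity of invariant subrings. \emph{Math. Z.}, 236:605--623, 2001.
\bibitem{hr} M.~Hochster and J.~L. Roberts. Rings of invariants of reductive
groups acting on regular rings are Cohen--Macaulay. \emph{Adv. Math.},
13:115--175, 1974.
\bibitem{hopw} E.~Hrushovski, J.~Ouaknine, A.~Pouly, and J.~Worrell. Polynomial
invariants for affine programs. In \emph{LICS 2018}.
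\bibitem{jlow} J.~C. Jantzen. Low-dimensional representations of reductive groups
are semisimple. In \emph{Algebraic Groups and Lie Groups}, pages 255--266.
Cambridge University Press, 1997.
\bibitem{jbook} J.~C. Jantzen. \emph{Representations of Algebraic Groups}. AMS,
second edition, 2003.
\bibitem{knop86} F.~Knop. \"Uber die Glattheit von Quotientenabbildungen.
\emph{Manuscripta Math.}, 56:419--427, 1986.
\bibitem{knop89} F.~Knop. Der kanonische Modul eines Invariantenrings.
\emph{J. Algebra}, 127:40--54, 1989.
\bibitem{mathieu} O.~Mathieu. Filtrations of $G$-modules. \emph{Ann. Sci. \'Ecole
Norm. Sup.}, 23:625--644, 1990.
\bibitem{mr} V.~B. Mehta and A.~Ramanathan. Frobenius splitting and cohomology
vanishing for Schubert varieties. \emph{Ann. of Math.}, 122:27--40, 1985.
\bibitem{mos} M.~M\"uller-Olm and H.~Seidl. Precise interprocedural analysis
through linear algebra. In \emph{POPL 2004}.
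\bibitem{thompson} J.~G. Thompson. Invariants of finite groups.
\emph{J. Algebra}, 69:143--145, 1981.
\bibitem{tiep} P.~H. Tiep. The $\alpha$-invariant and Thompson's conjecture.
\emph{Forum Math. Pi}, 4:e5, 2016.
\end{thebibliography}

\section{Appendix}

\paragraph{Decomposition of the group.}

\begin{proof}[of Property~\ref{prop:dec}]
If $G$ is connected, take for $T$ its connected center, and $Q=1$.

In general, let $E$ be the subgroup of $G$ that preserves the pinning, so that
$G=NE$. The group $E^0$ fixes each simple root, so it centralizes $N$. It is
therefore central in $G^0$, and is a torus. By (F6), $E=E^0E_1$ with $E_1$ finite.
The finite groups $E_j=E^0[j!]\,E_1$ increase with $j$, and their union is dense
in $E$. So far we have not used $p$.

Let $p>2n+1$. By (F6), $E_j$ has a normal abelian Sylow $p$-subgroup $\Pi_j$, and
$\Pi_j\subset\Pi_{j+1}$. There are fewer than $p$ simple roots, so $\Pi_j$ fixes
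them all and centralizes $N$. The linear span of $\bigcup_j\Pi_j$ is a commutative
algebra of diagonalizable matrices. Its group of units $T$ is a torus that
centralizes $N$ and is normalized by $E_1$. It contains $\Pi_1$. It also contains
$E^0$, in which the points of $p$-power order are dense. By the Schur--Zassenhaus
theorem, $E_1=\Pi_1Q$ for a subgroup $Q$ of order prime to $p$. Hence
$G=NE^0\Pi_1Q\subset NTQ$. \qed
\end{proof}

\paragraph{Reduction modulo $p$.}

\begin{proof}[of Property~\ref{prop:model}]
\emph{A stable lattice.} Let $\mathbf N$ be the Chevalley group scheme over $\Z$
attached to the simply connected cover of $N$ and to the pinning. The space $M$ of
linear forms on $\C^n$ has an $\mathbf N$-stable $\Z$-form $M_\Z$. Fix a field
isomorphism $\C\cong\overline\Q_p$. The entries of $\Gamma$ in a basis of $M_\Z$
lie in a finite extension of the maximal unramified extension of $\Q_p$. Let $O$
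be its valuation ring, which is discrete with residue field
$k=\overline{\mathbb F}_p$.

An automorphism of $N$ that preserves the pinning comes from an automorphism of
$\mathbf N$ over $\Z$. So each $\Gamma$-translate of $M_\Z\otimes O$ is
$\mathbf N_O$-stable. Their sum $M_O$ is a free $O$-module of rank $n$, stable
under both $\mathbf N_O$ and $\Gamma$. Put $M_k=M_O\otimes k$.

\emph{The symmetric powers of $M_k$ are good.} Let $\lambda_1,\dots,\lambda_s$ be
the highest weights of the irreducible summands of $M$. Each $\nabla(\lambda_i)$
has dimension at most $n<p$, so it is semisimple by (F3). Its socle is simple, so
it is simple. The module $M_k$ is semisimple too, and has the same character as
$\bigoplus_i\nabla(\lambda_i)$. The two are thus isomorphic, and $M_k$ is good.

For $i\le n<p$, antisymmetrization makes $\bigwedge^iM_k$ a direct summand of
$M_k^{\otimes i}$. So all exterior powers of $M_k$ are good, by (F4). We now argue
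as in~\cite{aj}. For $d\ge1$ the Koszul complex
\[
\textstyle 0\to\bigwedge^nM_k\otimes\Sym^{d-n}M_k\to\dots\to
M_k\otimes\Sym^{d-1}M_k\to\Sym^dM_k\to0
\]
is exact, negative symmetric powers being zero. By induction on $d$, all its terms
but the last are good. Taking cokernels from left to right shows that $\Sym^dM_k$
is good.

\emph{Comparison of invariants.} Let $R_O=R\cap\Sym\,M_O$. It is $\Gamma$-stable.
It satisfies the first assertion, since $R$ is defined over $\Q$ in a basis of
$M_\Z$. Its piece of degree $d$ is a saturated submodule of $\Sym^dM_O$, made of
$\mathbf N_O$-invariants. We therefore have an injection
\[
(R_O)_d\otimes k\hookrightarrow(\Sym^dM_k)^{\mathbf N_k}.
\]
The module $\Sym^dM_k$ is good and has the same character as $\Sym^dM$. By (F4),
both sides have dimension $\dim R_d$. Hence $R_k=(\Sym\,M_k)^{\mathbf N_k}$. This
algebra is finitely generated because $\mathbf N_k$ is reductive, and (F5) gives
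the rest. \qed
\end{proof}

\paragraph{Reductive groups.}

\begin{proof}[of Theorem~\ref{thm:group}]
We write $u^g$ for the action of $g$ on an element $u$ of $R$ or $H$. We first
prove the statement with $G$ replaced by any finite pinned group $\Gamma$ of order
prime to $p$, keeping the same $N$ and $R$. Take $R_O$ as in
Property~\ref{prop:model}, and denote reduction to $R_k$ by a bar. Note that
$|\Gamma|$ is a unit of $O$.

\emph{Step 1: invariant parameters.} The algebra $R_k$ has the Hilbert series of
$R$, hence dimension $c$. It is finite over $R_k^\Gamma$, so it has a homogeneous
system of parameters in $R_k^\Gamma$. Lifting and averaging over $\Gamma$, we may
write it as $\bar\theta_1,\dots,\bar\theta_c$ with $\theta_i\in R_O^\Gamma$
homogeneous. As $R_k$ is Cohen--Macaulay, it has a finite homogeneous basis over
$k[\bar\theta_1,\dots,\bar\theta_c]$. Lift it to homogeneous $b_j\in R_O$. By
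Nakayama's lemma in each degree, the products $\theta^\alpha b_j$ form an
$O$-basis of $R_O$. Thus the $\theta_i$ are a system of parameters of $R$, and
\[
B_t=R_O/(\theta_1^t,\dots,\theta_c^t)
\]
is a free $O$-module for every $t\ge1$.

\emph{Step 2: a generator of $H_{-q}$.} By (F1), the largest degree of a $b_j$ is
$s=\deg\Theta-q$. By (F2), the map $u\mapsto[u/\Theta]$ embeds the degree $s$ part
of $B_1\otimes\C$ in the line $H_{-q}$. It is $\Gamma$-equivariant, since $\Gamma$
fixes the $\theta_i$. So $(B_1)_s$ has rank one, and $\Gamma$ acts on it by $\chi$.
In particular $\chi(\Gamma)\subset O^\times$. Let $\eta_0\in(R_O)_s$ lift a
generator, and put
\[
\eta=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\chi(\gamma)^{-1}\eta_0^\gamma\in R_O .
\]
Then $\eta$ lifts the same generator, and $\eta^\gamma=\chi(\gamma)\eta$.

\emph{Step 3: Frobenius.} If $\bar\eta^p=\sum_i\bar\theta_i^pv_i$ in $R_k$, a
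Frobenius splitting $\varphi$ gives $\bar\eta=\sum_i\bar\theta_i\varphi(v_i)$,
contrary to the choice of $\eta$. So the class of $\eta^p$ in $B_p$ is nonzero. As
$B_p$ is free, this class stays nonzero in $B_p\otimes\C$. By (F2),
\[
\xi=[\eta^p/\Theta^p]\in H_{-pq}
\]
is nonzero, and $\xi^\gamma=\chi(\gamma)^p\xi$ for $\gamma\in\Gamma$.

\emph{Step 4: duality.} By (F2) there is $P_0\in R_{(p-1)q}$ with $P_0\xi\ne0$ in
$H_{-q}$. For $\gamma\in\Gamma$ we have
$P_0^\gamma\xi=\chi(\gamma)^{-p}(P_0\xi)^\gamma=\chi(\gamma)^{1-p}P_0\xi$.
Therefore
\[
P=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\chi(\gamma)^{p-1}P_0^\gamma
\]
satisfies $P\xi=P_0\xi\ne0$ and $P^\gamma=\chi(\gamma)^{1-p}P$. This proves the
statement for $\Gamma$.

\emph{Step 5: passage to $G$.} Take $T$ and $Q$ from Property~\ref{prop:dec}, and a
prime $p'\ne p$. The groups $\Gamma_j=T[p'^j]\,Q$ are finite and pinned, have order
prime to $p$, and increase with $j$. Their $\chi^{1-p}$-eigenspaces in $R_{(p-1)q}$
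form a decreasing chain of nonzero finite-dimensional spaces. Choose $P\ne0$ in all
of them.

The weights of $T$ grade $R$, hence also $H$, so $\chi$ is an algebraic character
on $T$. The relation $P^g=\chi(g)^{1-p}P$ holds on the dense subgroup
$\bigcup_jT[p'^j]$, and thus on $T$. It holds on $Q$. It holds on $N$, which acts
trivially on $R$ and $H$. So it holds on $G\subset NTQ$.

Finally $1\le q\le n$, and Bertrand's postulate provides a prime with
$2n+1<p\le4n+1$, and a prime with $n<p\le2n$. \qed
\end{proof}

\paragraph{Rational coefficients.}

\begin{proof}[of Theorem~\ref{thm:loop}]
The translations in $G$ form a closed subgroup of $\C^n$, that is, a subspace $Z$.
It is stable under the $A_i$ and defined over $\K$. Semi-invariants are
$Z$-invariant, so they are polynomials on $\C^n/Z$. The group $G/Z$ is the closure
of the group generated by the $A_i$. It is reductive, so it fixes a point of
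$\C^n/Z$. Fixed points are the solutions of a linear system over $\K$, so one of
them is $\K$-rational. Passing to $\C^n/Z$ with this point as origin, we may assume
that the loop is linear and $G$ is reductive.

Let $\tau$ be an automorphism of $\C$ over $\K$. Acting on coefficients, it
preserves $G$, hence $N$ and $R$. So it acts semilinearly on $H_{-q}$, commuting
with each $A_i$. This gives $\tau(\chi(A_i))=\chi(A_i)$ for all $\tau$, so
$\chi(A_i)\in\K$. Take a prime $p$ with $2n+1<p\le4n+1$. The equations
$P\circ A_i=\chi(A_i)^{1-p}P$ on forms of degree $(p-1)q$ are linear over $\K$. They
have a nonzero complex solution by Theorem~\ref{thm:group}, hence one over $\K$. The
eigenvalues are squares because $p$ is odd. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:int}]
Take $P$ from Theorem~\ref{thm:loop}, of degree $d$, and clear denominators. Its
leading form shows that $\lambda_i$ is an eigenvalue of $A_i$ acting on forms of
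degree $d$. This action is an invertible matrix over $\Z$, whose rational
eigenvalues are $\pm1$. As $\lambda_i$ is a rational square, it equals $1$. \qed
\end{proof}

\paragraph{Blocks with semi-invariants.}

\begin{proof}[of Theorem~\ref{thm:cubic}]
The unipotent radical $U$ of $G$ is defined over $\K$, and its diagonal blocks are
identity matrices. It fixes a nonconstant polynomial, so it is not transitive on
$\C^n$. Keep the shortest initial sequence of blocks on whose variables $U$ is not
transitive. Write these variables as $(w,y)\in\C^r\times\C^m$, where $y$ is the last
block, and let $M_g$ be the diagonal block of $g\in G$ acting on $y$. The group $U$
is transitive on $\C^r$.

The stabilizer of $w$ in $U$ translates $y$ by the vectors of a subspace $Z_w$, and
$Z_{gw}=M_gZ_w$. Taking $g\in U$ shows that $Z_w$ does not depend on $w$. So it is
stable under all $M_g$ and defined over $\K$. It is not $\C^m$, hence it is zero by
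irreducibility.

The $U$-orbit of the origin therefore projects bijectively, and so isomorphically,
onto $\C^r$. It is the graph of a polynomial map $\psi$ defined over $\K$. Since $U$
commutes with translations of $y$, its orbits are the fibers of
$\pi(w,y)=y-\psi(w)$. The group $G$ permutes these orbits, so
\[
\pi\circ g=M_g\,\pi+\pi(g(0)).
\]
This is an affine action of the reductive group $G/U$ on $\C^m$. It has a fixed
point, so it is conjugate to the last diagonal block, and it has a semi-invariant.
Theorem~\ref{thm:loop} gives one, say $P$, over $\K$ and of degree at most $4m^2$.
Then $P\circ\pi$ is a semi-invariant of the loop.

It remains to bound $\deg\psi$. The elements of the Lie algebra of $U$ are vector
fields $(\alpha(w),\beta(w))$ with $\alpha$ and $\beta$ affine. They are tangent to
the graph, so $d\psi(w)\,\alpha(w)=\beta(w)$. Choose $r$ of them whose components
$\alpha$ are generically independent. By Cramer's rule, each entry of $d\psi$ is a
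polynomial of degree at most $r$ divided by a nonzero polynomial. So
$\deg\pi\le r+1$, and
\[
\deg(P\circ\pi)\le4m^2(r+1)\le\tfrac{16}{27}(m+r+1)^3<(n+1)^3 .\tag*{\qed}
\]
\end{proof}

\paragraph{Arbitrary groups.}

\begin{proof}[of Theorem~\ref{thm:all}]
A semi-invariant is constant on the orbits of $N$, so it excludes a dense orbit.
Conversely, suppose that the largest dimension $r$ of an $N$-orbit is less than $n$,
and that it is attained at $v$.

View the Lie algebra of $N$ as a space of $(n+1)\times(n+1)$ matrices. It is spanned
by nilpotent elements. Choose nilpotent $Y_1,\dots,Y_r$ in it whose tangent vectors
at $v$ are independent. Choose an affine subspace $\Lambda$ through $v$, of dimension
$n-1-r$, whose direction is independent of these vectors. The map
\[
\C^r\times\Lambda\to\C^n,\qquad(t,z)\mapsto\exp(t_1Y_1)\cdots\exp(t_rY_r)\,z
\]
is an immersion at $(0,v)$, of degree at most $rn+1\le n^2$. By B\'ezout's theorem,
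the closure of its image is a hypersurface of degree at most $n^{2n-2}$. It lies in
$\overline{N\Lambda}$, which is irreducible of dimension at most $n-1$, so the two
coincide. The hypersurface is thus $N$-stable, and its equation lies in $R$.

Let $L$ be a Levi subgroup of $G$, and take a fixed point of $L$ as origin. The
second paragraph of the proof of Property~\ref{prop:dec}, applied to $L$, gives
$G=NE$, where $E$ is the closure of an increasing union of finite groups
$E_j\subset\GL_n(\C)$. By (F6), $E_j$ has an abelian subgroup of index at most
$J(n)$. This subgroup has a nonconstant eigenvector in $R$ of degree at most
$n^{2n-2}$, which we may choose to vanish at the origin. The product of its
translates over the cosets is a semi-invariant of $E_j$.

So each $E_j$ has a fixed point in the projectivization of
\[
\{P\in R:\deg P\le e(n),\ P(0)=0\}.
\]
The fixed loci form a decreasing chain of nonempty closed sets, and have a common
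point. It is fixed by $E$ and by $N$, so it gives a semi-invariant of $G$. \qed
\end{proof}

\paragraph{Blocks of bounded size.}

\begin{proof}[of Theorem~\ref{thm:blocks}]
Keep the shortest initial sequence of blocks whose variables carry a semi-invariant.
Write them as $(w,y)$, where $w\in\C^r$ and $y$ is the last block. Put $e=e(m)$. If
$r=0$, Theorem~\ref{thm:all} applies directly, so let $1\le r\le n-1$.

\emph{Degree in $y$.} There is no semi-invariant in $w$ alone, so $N$ has a dense
open orbit $W\subset\C^r$ by Theorem~\ref{thm:all}. It is $G$-stable. Its complement
has codimension at least $2$, since the equation of an $N$-stable hypersurface would
be $N$-invariant. For general $w\in W$, the stabilizer $G_w$ has a semi-invariant on
the fiber over $w$, obtained by restriction. By Theorem~\ref{thm:all} it preserves a
hypersurface of degree at most $e$ in this fiber. The $G$-translates of this
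hypersurface sweep out a closed hypersurface over $W$. The reduced equation $P$ of its
closure is a semi-invariant of $G$, of degree at most $e$ in $y$.

\emph{A differential system.} Let $I$ be the space of $N$-invariant polynomials of
degree at most $e$ in $y$, so that $P\in I$. For $w\in W$, restriction identifies $I$
with the $N_w$-invariant polynomials in $y$ of degree at most $e$. Indeed, such a
polynomial extends uniquely to an invariant function over $W$, and then across the
complement by codimension. Moreover $W$ is simply connected, so $N_w$ is connected and
invariance can be tested on its Lie algebra $\mathfrak n_w$.

Let $s=\dim I\le\mu$, and let $w(t)=w_0+tw_1$ be a general line, which lies in $W$.
Let $\Phi(t)$ be the matrix whose rows are the coefficients in $y$ of a basis of $I$,
evaluated at $w(t)$. It has at most $\mu$ columns, and rank $s$ for every $t\in\C$.
The largest degree $\delta$ of its entries bounds the degree of $P$ in $w$.

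The Lie algebra $\mathfrak n$ of $N$ consists of affine vector fields. By Cramer's
rule, $\mathfrak n_{w(t)}$ has a basis over $\C(t)$ whose coordinates are polynomials
of degree at most $r$. The row space of $\Phi$ is thus defined by linear equations
with coefficients of degree at most $r+1\le n$. The $s\times s$ minors of $\Phi$ are
proportional to the maximal minors of an independent subsystem of these equations, and
have no common zero. Hence they have degree at most $\mu n$.

Cramer's rule also gives an element of $\mathfrak n\otimes\C(t)$ whose $w$-component at
$w(t)$ is $w_1$, with coordinates of degree at most $r$. Here the degree of a rational
function is its order of growth at infinity. This vector field annihilates $I$, so
$\Phi'=\Phi B$ for a matrix $B(t)$ with entries of degree at most $n$.

\emph{Degree in $w$.} Let $a_0(t)$ be a general column of polynomials of degree less
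than $s$. The largest degree of an entry of $u=\Phi a_0$ is $\delta+s-1$. These $s$
entries are linearly independent: since $\Phi(0)$ has rank $s$, some choice of $a_0$
gives $u\equiv(1,t,\dots,t^{s-1})^{\mathsf T}$ modulo $t^s$. Their span has a basis of
degrees $d_1<\dots<d_s=\delta+s-1$, so their Wronskian has degree
$\sum_id_i-\binom s2\ge\delta$.

On the other hand, $u^{(j)}=\Phi a_j$, where $a_{j+1}=a_j'+Ba_j$ and $a_j$ has degree
at most $s-1+jn$. The Cauchy--Binet formula bounds the degree of the Wronskian, and
gives
\[
\delta\le\mu n+s(s-1)+n\tbinom s2\le\tfrac32\mu^2n .
\]
Since $e<\mu$ and $\mu\ge2$, we conclude that $\deg P\le e+\delta\le2\mu^2n$. \qed
\end{proof}

\end{document}
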